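\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ind}{\mathbf{1}}

\title{A square-root barrier for linear and semidefinite programming\\ in restless bandits with many arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most performance guarantees for restless bandits compare a policy with the value of a linear program. We consider infinite-horizon discounted restless bandits with $N$ arms, a fixed fraction of which is pulled in each period. The linear program with one Lagrange multiplier per period determines the optimal value to within $O(\sqrt N)$, and it is natural to look for a stronger program. We prove that this accuracy is optimal up to logarithmic factors. For every fixed discount factor, every linear or semidefinite program of polynomial size whose constraints do not depend on the rewards has worst-case error at least $\sqrt N/\operatorname{polylog}N$. This holds even for identical arms with $\operatorname{polylog}N$ states. Error $N^{1/2-\epsilon}$ requires size $\exp(N^{\Omega(1)})$. Neither statement uses a complexity assumption. We also settle the accuracy of two standard families of bounds. The $k$th relaxation of Bertsimas and Ni\~no-Mora has worst-case error $\Theta(\sqrt{N(N-k)/k})$. Approximate linear programming with the best reward-independent basis of polynomial dimension has worst-case error $\Theta(\sqrt N)$.

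\medskip\noindent\emph{Key words:} restless bandit, Markov decision processes, achievable region, extension complexity
\end{abstract}

\section{Introduction}
In an infinite-horizon restless bandit, a decision maker controls $N$ finite Markov decision processes called arms. In every period she observes their states and pulls a prescribed number of them. Each arm then earns a reward and changes state, both according to its state and whether it was pulled. The goal is to maximize expected discounted reward.

The joint state space is too large for dynamic programming, so the field has relied on linear programs (LPs) since \citet{W88} introduced the problem. These programs follow a common plan. One writes constraints that are satisfied by the state-action frequencies of every policy, and then maximizes the reward over the resulting set. The solution suggests a policy, and the value certifies how far that policy is from optimal.

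\citet{ZF22} show how well this plan works when there are many arms. With a separate Lagrange multiplier for each of the first $O(\log N)$ periods, the LP and a policy derived from it are both within $O(\sqrt N)$ of the optimal value. We call this program the \emph{fluid LP}. They also give an example in which their policy is exactly optimal while the LP is too large by order $\sqrt N$. In such problems the weakness lies in the bound, and no policy can be certified more accurately without a better program.

There are many candidates for a better program. One can add variables for pairs or larger groups of arms, as \citet{BN00} propose. One can add valid inequalities, or require covariance matrices to be positive semidefinite. The last idea looks especially promising, because the $\sqrt N$ error comes from fluctuations that are approximately Gaussian.

We show that no program of polynomial size that follows this plan improves on the fluid LP by more than logarithmic factors in the worst case. Our main result, Theorem~\ref{thm:main}, gives bandits with $\operatorname{polylog}R$ states on which every linear or semidefinite program of size $R$ has error at least
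\[
\sqrt N/(\log R)^{C},
\]
where $C$ depends only on the discount factor and $N$ is at least polylogarithmic in $R$. The program may depend arbitrarily on the transition kernel, the initial states and $N$, and it need not be efficiently constructible. Thus a program of size $O(|S|\log N)$, where $S$ is the state space of an arm, is nearly as accurate as the best semidefinite program of quasi-polynomial size.

The main difficulty is that having many arms makes the problem nearly convex. A combinatorial choice made by a single arm is worth only $O(1)$. A population of arms can split itself among several choices, which is why the fluid LP works. Moreover, a fixed discount factor leaves few periods in which to impose constraints, and each period supplies only one.

The idea behind our construction is that the fluctuations restore the combinatorial structure. When $u$ arms make independent random demands on the budget of a period, the expected mismatch is of order $\sqrt u$. This cost is concave, so a population that must place its noise in one of two periods prefers to act unanimously. It then behaves like a single discrete variable with a stake of order $\sqrt N$. Fluctuations also provide public random bits, since it is cheaper to add noise to a period that is already out of balance. We use these two effects to make the decision maker commit to many binary variables and then answer a random question about two of them, all within logarithmically many periods. A lower bound of \citet{LRS} for quadratic optimization over the cube then applies.

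Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:model} defines the model and the class of programs, and Section~\ref{sec:back} collects known tools. Section~\ref{sec:embed} constructs the hard arm, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:two} gives sharp rates for two standard families of bounds, and Section~\ref{sec:conc} concludes. The remaining proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}
We first review bounds for restless bandits, and then the lower bounds for convex programs on which we build.

\subsection{Bounds for restless bandits}
\emph{Fluid relaxations.} \citet{W88} relaxed the budget constraint with a single multiplier, and \citet{WW90} studied when the resulting index policy is asymptotically optimal. With time-varying multipliers, an $O(\sqrt N)$ optimality gap is known for finite horizons \citep{BS20} and for discounted problems \citep{ZF22,GNJT}. The same order is known for average reward under unichain and aperiodicity assumptions \citep{HXCW24}.

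Gaps of smaller polynomial order have been obtained under additional assumptions. \citet{ZF21} and \citet{GGY} use non-degeneracy, and \citet{H26} use non-degeneracy and local stability for weakly coupled problems. \citet{YWY} obtain a polylogarithmic gap for degenerate finite-horizon problems by solving a Gaussian control problem around a unique fluid solution. Our hard instances are degenerate and have many nearly optimal fluid solutions.

\emph{Stronger relaxations.} For classical bandits, the achievable state-action frequencies have an exact polyhedral description that explains the Gittins index \citep{BN96}. \citet{BN00} extended this approach to discounted restless bandits through a sequence of $N$ relaxations, the last of which is exact. We are not aware of a previous convergence rate for this sequence. Another route is approximate linear programming \citep{dFVR}. For separable basis functions, \citet{AM08} and \citet{BZ23} compare it with the Lagrangian relaxation.

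\emph{Complexity.} \citet{PT99} proved that restless bandits are PSPACE-hard. That result gives no error rate in the many-arm regime with a fixed discount factor, and it excludes small programs only under a complexity assumption.

\subsection{Lower bounds for convex programs}
\citet{Y91} related the size of LP formulations to factorizations of a slack matrix. \citet{GPT} and \citet{FMPTW} extended this relation to semidefinite programs, and the latter proved exponential LP lower bounds for the cut polytope. \citet{BFPS} treated approximate formulations, and \citet{LRS} proved the first super-polynomial bounds for semidefinite formulations of explicit polytopes. We use these tools without change. Our contribution is to find the hard object inside a restless bandit, at a scale only slightly below $\sqrt N$. To our knowledge, this gives the first unconditional tradeoff between size and accuracy for general relaxations of restless bandits.

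\section{System Model}\label{sec:model}
This section defines the control problem and the programs that approximate it.

\paragraph{Model} An arm consists of a finite state space $S$ and a kernel $p(s,a,s')$, where $a=1$ means pull and $a=0$ means idle. There are $N$ copies of the arm with given initial states. They move independently given their states and actions. In each period $t=1,2,\dots$, the action vector $\mathbf a_t$ must contain exactly $|\mathbf a_t|=\alpha N$ pulls, where $\alpha N$ is an integer. Policies may be randomized and history-dependent. The discount factor $\gamma\in(0,1)$ is fixed.

Initial states may differ, so heterogeneous arms are included by taking a disjoint union of state spaces. Our upper bounds hold for every $\alpha$, and our lower bounds use $\alpha=1/2$.

Let $X_t(s,a)$ count the arms in state $s$ that receive action $a$ in period $t$. The \emph{performance vector} of a policy $\pi$ is
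\[
y^\pi(s,a)=\E_\pi\sum_{t=1}^\infty\gamma^tX_t(s,a).
\]
The \emph{achievable region} $\mathcal P_N$ is the set of performance vectors of feasible policies. Under a reward $r:S\times\{0,1\}\to\mathbb R$, the value of $\pi$ is $\langle r,y^\pi\rangle$, and the optimal value is $V_N^*(r)=\max_{y\in\mathcal P_N}\langle r,y\rangle$.

\begin{definition}\label{def:form}
A \emph{formulation of size $R$} is a set
\[
Q=\{\Phi(X):X\in\mathcal A,\ X\succeq0\}\subseteq\mathbb R^{S\times\{0,1\}},
\]
where $\mathcal A$ is an affine space of symmetric $R\times R$ matrices and $\Phi$ is an affine map. Its value is $V_Q(r)=\sup_{y\in Q}\langle r,y\rangle$, and its \emph{error} is
\[
\err(Q)=\sup_{\|r\|_\infty\le1}|V_Q(r)-V_N^*(r)|.
\]
It is a \emph{relaxation} if $Q\supseteq\mathcal P_N$.
\end{definition}

An LP in standard form with $R$ nonnegative variables is the special case of diagonal $X$. The number of equations is not restricted. Since the error is two-sided, the definition covers upper bounds, optimization over restricted families of policies, and estimates that are neither.

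The rewards enter only through the objective. This is true of Whittle's relaxation, the fluid LP, the relaxations of \citet{BN00}, and their lift-and-project strengthenings. Some restriction of this kind is necessary, since constraints that depend arbitrarily on $r$ could simply state the answer.

\section{Background: Preliminary Results and Notation}\label{sec:back}
The results in this section are known or follow from standard arguments. The Appendix derives the forms that we need.

\paragraph{The fluid LP} The first lemma repairs a policy that violates the budget. It uses a simulated copy of the system, an idea found in \citet{HXCW23}.

\begin{lemma}\label{lem:round}
For every policy $\tilde\pi$ that may violate the budget, there is a feasible policy $\pi$ with
\[
\|y^\pi-y^{\tilde\pi}\|_1\le\frac2{1-\gamma}\sum_{t\ge1}\gamma^t\,\E_{\tilde\pi}\big||\mathbf a_t|-\alpha N\big|.
\]
\end{lemma}

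Let $T_0=\lceil\frac12\log_{1/\gamma}N\rceil$. The fluid LP has variables $y_t(s,a)\ge0$ for $t\le T_0$. It requires $\sum_ay_1(s,a)$ to equal the initial number of arms in $s$, and
\[
\sum_ay_{t+1}(s',a)=\sum_{s,a}y_t(s,a)p(s,a,s')\quad(t<T_0),\qquad\sum_sy_t(s,1)=\alpha N\quad(t\le T_0).
\]
Let $Q_{\rm fl}$ be the set of resulting vectors $\sum_{t\le T_0}\gamma^ty_t$. The next statement is the guarantee of \citet{ZF22}, with a constant that does not depend on $|S|$.

\begin{proposition}\label{prop:fluid}
The formulation $Q_{\rm fl}$ has size $2|S|T_0$ and error at most $2\gamma\sqrt N/(1-\gamma)^2$.
\end{proposition}

\paragraph{Positive semidefinite rank} The \emph{psd rank} of a nonnegative matrix $M$ is the least $R$ such that $M_{ij}=\operatorname{tr}(A_iB_j)$ for positive semidefinite $R\times R$ matrices $A_i,B_j$.

\begin{lemma}[\citealp{GPT,FMPTW}]\label{lem:factor}
Let $Q$ be a formulation of size $R$, let $y_j$ be points of $Q$, and let $g_i$ be affine functions that are nonnegative on $Q$. Then the matrix $(g_i(y_j))$ has psd rank at most $R+1$.
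\end{lemma}

\begin{lemma}[\citealp{LRS}]\label{lem:lrs}
Let $d$ be a sufficiently large odd integer and let $n\ge d^7$. The matrix
\[
M(I,x)=\Big(\sum_{i\in I}x_i\Big)^2-\frac12,\qquad I\subseteq\{1,\dots,n\},\ |I|=d,\quad x\in\{\pm1\}^n,
\]
has psd rank at least $2^d$.
\end{lemma}

\section{Encoding Bilinear Optimization in the Fluctuations}\label{sec:embed}
This section constructs an arm whose optimal value reveals the maximum of a bilinear form over the cube.

\paragraph{The cost of noise} A \emph{coin} is an independent uniform sign. Let $Z_u$ be a sum of $u$ coins and put $\varphi(g,u)=\E|g+Z_u|$. For an even integer $W\ge2$, let $e(g)=\varphi(g,W)-|g|$. This is the extra cost of adding $W$ coins to an existing imbalance $g$.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item[(a)] $|\varphi(g,u)-\varphi(g,u')|\le\sqrt{|u-u'|}$.
\item[(b)] If $u$ is even and $0\le q\le u/2$, then $\varphi(0,q)+\varphi(0,u-q)\ge\varphi(0,u)+\sqrt q/6$.
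\item[(c)] If $G,G'$ are independent copies of $Z_W$ and $W^{-1/2}\le\beta\le1$, then
\[
\Prob\big(|e(G)-e(G')|<\beta^2\sqrt W\big)\le6\beta.
\]
\end{enumerate}
\end{lemma}

Part (b) says that splitting noise between two periods is costly. Part (c) says that, of two randomly unbalanced periods, one is usually a clearly cheaper place for noise.

\paragraph{Roles} Let $n\ge2$ be a power of two, and put $\nu=2\log_2n$ and $T=10+9\nu$. Fix a bijection between $\{\pm1\}^\nu$ and the pairs $(i,j)\in\{1,\dots,n\}^2$. In this section we write pull as $+1$ and idle as $-1$. The budget constraint then says that the actions sum to zero.

Let $N\ge8n$ be even, and let $W$ be the largest multiple of $4n$ with $2W\le N$. Then $W\ge N/4$. The initial state of an arm gives it a permanent role:
\begin{itemize}
\item $W$ arms are \emph{workers}, divided into $n$ left groups and $n$ right groups of size $L=W/(2n)$;
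\item $W$ arms are \emph{reserve} arms;
\item the other $N-2W$ arms are \emph{spare}.
\end{itemize}
It also gives the arm a permanent sign $\sigma$. Each sign is held by half of every worker group, half of the reserve arms and half of the spare arms. The state records the period, and after period $T$ every arm enters an absorbing state with zero reward. We first specify undiscounted \emph{payoffs}, and convert them to rewards at the end.

\paragraph{Choices and tests} In a \emph{choice period}, each worker stores its action in its state. Any worker actions are feasible, because the reserve arms can balance them.

In a \emph{test period} of weight $w$, every arm's state contains a recommended action. An arm that disobeys pays $2w$, and actions do not affect transitions. If the recommendations sum to $D$, then at least $|D|/2$ arms must disobey, and this many suffice. The least cost of the period is therefore $w|D|$.

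\paragraph{Audits} Let $U$ be a set of workers whose membership is determined by each worker's own stored data. An \emph{audit} of $U$ with weight $w$ consists of two test periods of weight $w$.
\begin{enumerate}
\item In the first, workers in $U$ are recommended $-\sigma$, and all other arms are recommended $\sigma$.
\item In the second, each worker in $U$ is recommended a fresh coin. Other workers and spare arms are recommended $\sigma$. Reserve arms are recommended either $\sigma$ or a previously stored coin, as specified below. The sum $G$ of their recommendations is the \emph{offset} of the audit.
\end{enumerate}
With $B=\sum_{i\in U}\sigma_i$, the recommendations sum to $-2B$ in the first period and to $G-B+Z_{|U|}$ in the second. By the triangle inequality, conditionally on the history before the audit,
\begin{equation}\label{eq:audit}
\text{expected cost of the audit}\ \ge\ w\,\varphi(G,|U|).
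\end{equation}
Equality is attainable when $B=0$. The first period is there to stop the decision maker from canceling the offset by choosing an unbalanced set $U$.

\paragraph{Schedule} Period 1 is a choice period, and the action stored by a worker is its \emph{commitment}. Then come rounds $\ell=1,\dots,\nu+1$, each consisting of one choice period and four audits. Let $U_\ell^+$ and $U_\ell^-$ be the sets of workers that store $+1$ and $-1$ in round $\ell$. In every round, the first two audits are of $U_\ell^+$ and $U_\ell^-$, with offset $0$ and weight $1$. The other two have weight $\theta=1/30$ and are as follows.

\emph{Rounds $\ell\le\nu$.} On entering the choice period, each reserve arm draws and stores two coins. Let $G_\ell^+$ and $G_\ell^-$ be the sums of the first and second coins. The decision maker sees them before acting. We audit $U_\ell^+$ with offset $G_\ell^+$, and $U_\ell^-$ with offset $G_\ell^-$. The $\nu$ signs stored by a worker in these rounds encode its \emph{question} $(i,j)$.

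\emph{Round $\nu+1$.} The action stored by a worker is its \emph{answer}. For a sign $\tau$, a worker with question $(i,j)$ belongs to $Y^\tau$ if either
\begin{itemize}
\item it is in left group $i$ and its commitment is $\tau$, or
\item it is in right group $j$ and its commitment times its answer is $\tau$.
\end{itemize}
We audit $Y^+$ and $Y^-$ with offset $0$.

A worker's state consists of the period, its group, its sign, at most $\nu+2$ stored actions and a recommendation. Hence the arm has $O(n^3\log n)$ states. Its kernel depends only on $n$.

\paragraph{Rewards} Fix $\delta\in(0,1]$, and put $\beta=\delta/(12\nu)$ and $\eta=\beta^2/(720\sqrt n)$. Given a matrix $c\in[-1,1]^{n\times n}$, a worker with question $(i,j)$ receives the \emph{bonus} $\eta c_{ij}b/\sqrt W$ for giving the answer $b$. There are no other payoffs.

Define the reward $r_c$ in period $t\le T$ as $\gamma^{T-t}/2$ times the payoff. It is a function of state and action, it satisfies $\|r_c\|_\infty\le1$, and total discounted reward equals $\gamma^T/2$ times total payoff. Write
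\[
c(x,x')=\frac1{n^2}\sum_{i,j}c_{ij}x_ix'_j,\qquad x,x'\in\{\pm1\}^n.
\]

\begin{proposition}\label{prop:embed}
Let $N\ge\max\{8n,4/\beta^2\}$ be even, and put $\Lambda=\gamma^T\eta\sqrt W/2$. There are a number $V_0$ and feasible policies $\pi_{x,x'}$, none depending on $c$, such that for every $c\in[-1,1]^{n\times n}$,
\begin{align}
\langle r_c,y^{\pi_{x,x'}}\rangle&=V_0+\Lambda\,c(x,x')\qquad\text{for all }x,x'\in\{\pm1\}^n,\label{eq:complete}\\
V_N^*(r_c)&\le V_0+\Lambda\Big(\max_{x,x'}c(x,x')+\delta\Big).\label{eq:sound}
\end{align}
\end{proposition}

The policy $\pi_{x,x'}$ commits the groups to $x$ and $x'$, lets the fluctuations select the question $(i,j)$, and answers $x_ix'_j$. The proof, given in the Appendix, shows that no adaptive policy gains much by splitting the workers, steering the question or answering falsely.

\section{The Square-Root Barrier}\label{sec:main}
We can now prove our main result.

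\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. For every sufficiently large odd $d$, there is an arm with at most $d^C$ states such that, for every even $N\ge d^C$ and suitable initial states, every formulation $Q$ of size at most $2^{d-1}$ has
\[
\err(Q)\ge\frac{\sqrt N}{d^C}.
\]
If $Q$ is a relaxation, an error of this size occurs at a reward $r$ with $\|r-r_0\|_\infty\le N^{-1/2}$, where $r_0$ depends only on $d$ and $\gamma$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n$ be the least power of two with $n\ge d^7$, and use the arm of Section~\ref{sec:embed} with $\delta=1/(4dn^2)$. Put $\kappa=\Lambda/(dn^2)$. The quantities $|S|$, $1/\beta$, $1/\eta$ and
\[
\gamma^{-T}=\gamma^{-10}n^{18\log_2(1/\gamma)}
\]
are bounded by polynomials in $d$. We can therefore choose $C$ so that $|S|\le d^C$, Proposition~\ref{prop:embed} applies to every even $N\ge d^C$, and $\kappa/8\ge\sqrt N/d^C$.

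For a set $I\subseteq\{1,\dots,n\}$ of size $d$, let $A_I$ be the Laplacian of the complete graph on $I$, padded with zeros. It is positive semidefinite. Since $d$ is odd, every $x\in\{\pm1\}^n$ satisfies
\[
x^\top A_Ix=d^2-\Big(\sum_{i\in I}x_i\Big)^2\le d^2-1.
\]
By Cauchy--Schwarz, also $x^\top A_Ix'\le d^2-1$ for all $x,x'\in\{\pm1\}^n$. Let $r_I$ be the reward for the matrix $c=A_I/d$, and let $y_x$ be the performance vector of $\pi_{x,x}$. Proposition~\ref{prop:embed} gives
\begin{equation}\label{eq:two}
\langle r_I,y_x\rangle=V_0+\kappa\Big[d^2-\Big(\sum_{i\in I}x_i\Big)^2\Big],\qquad V_N^*(r_I)\le V_0+\kappa\Big(d^2-\frac34\Big).
\end{equation}

Suppose that $Q$ has size $R\le2^{d-1}$ and $\err(Q)<\kappa/8$. Let
\[
Q'=Q+\{z:\|z\|_1\le\kappa/8\}.
\]
Writing $z$ as a difference of nonnegative vectors and adding one slack variable shows that $Q'$ has size at most $R+4|S|+1$. The $\ell_1$ distance from a point $y$ to the convex set $Q$ is $\sup_{\|r\|_\infty\le1}(\langle r,y\rangle-V_Q(r))$. For $y\in\mathcal P_N$ this is at most $\err(Q)$, so $Q'$ contains every $y_x$.

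Moreover, $V_{Q'}(r_I)\le V_N^*(r_I)+\kappa/4$. By \eqref{eq:two}, the affine function
\[
g_I(y)=V_0+\kappa\Big(d^2-\frac12\Big)-\langle r_I,y\rangle
\]
is nonnegative on $Q'$ and satisfies $g_I(y_x)=\kappa M(I,x)$. Lemmas~\ref{lem:factor} and~\ref{lem:lrs} now give
\[
2^d\le R+4|S|+2\le2^{d-1}+4d^C+2,
\]
which is false for large $d$. Hence $\err(Q)\ge\kappa/8$.

If $Q$ is a relaxation, the same argument with $Q'=Q$ shows that $V_Q(r_I)-V_N^*(r_I)\ge\kappa/8$ for some $I$. Let $r_0$ be the reward for $c=0$. Then $\|r_I-r_0\|_\infty\le\eta/(2\sqrt W)\le N^{-1/2}$.
\end{proof}

The last assertion of the theorem means that tailoring a relaxation to the reward does not help if the reward is known only to precision $N^{-1/2}$. Taking $d$ to be a multiple of $(\log N)^p$, or a small power of $N$, gives the following.

\begin{corollary}\label{cor:main}
Fix $\gamma\in(0,1)$, $p\ge1$ and $\epsilon>0$. There are constants $C',c'>0$ such that, for all large even $N$:
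\begin{enumerate}
\item[(i)] on some bandit with at most $(\log N)^{C'}$ states, every formulation of size at most $\exp((\log N)^p)$ has error at least $\sqrt N/(\log N)^{C'}$;
\item[(ii)] on some bandit with at most $N$ states, every formulation with error at most $|S|^pN^{1/2-\epsilon}$ has size at least $\exp(N^{c'})$.
\end{enumerate}
\end{corollary}

Part (i) matches Proposition~\ref{prop:fluid} up to logarithmic factors. The number of states must grow in any such statement, because dynamic programming over state counts gives an exact LP of size at most $(N+1)^{2|S|}$.

\section{Sharp Rates for Two Standard Families}\label{sec:two}
This section treats two families of bounds for which we obtain rates without logarithmic losses. The second can have exponentially many constraints, so it is not covered by Theorem~\ref{thm:main}.

\subsection{The relaxations of Bertsimas and Ni\~no-Mora}
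\paragraph{Definition} Let $H_k$ be the number of marked items in a uniformly random $k$-subset of $N$ items, of which $\alpha N$ are marked. For each set $J$ of $k$ arms, the $k$th relaxation of \citet{BN00} has a variable $y^J$. This is a discounted occupation measure of the joint states and actions of those arms, under a policy that is not subject to the budget. There are two coupling constraints.
\begin{enumerate}
\item The marginal of $y^J$ on arm $i$ is the same vector $y^i$ for all $J\ni i$.
\item Averaged over $J$, the mass that $y^J$ puts on actions with $j$ pulls is $\frac\gamma{1-\gamma}\Prob(H_k=j)$.
\end{enumerate}
Let $Q_k$ be the set of resulting vectors $\sum_iy^i$. Each $Q_k$ is a relaxation, $Q_1$ is Whittle's, and $Q_N$ is exact.

\paragraph{Analysis} The following theorem gives the rate at every level.

\begin{theorem}\label{thm:bn}
For every bandit and every $1\le k\le N$,
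\[
\err(Q_k)\le\frac{3\gamma}{(1-\gamma)^2}\sqrt{\frac{N(N-k)}k}.
\]
There is a deterministic two-state arm for which, for all even $N$ and all $1\le k\le N$,
\[
\err(Q_k)\ge\frac{\gamma^2}6\sqrt{\frac{N(N-k)}k}.
\]
\end{theorem}

Thus every fixed level has worst-case error linear in $N$, and level $\Omega(N)$ is needed to match the fluid LP. This measures the benefit of the time-varying multipliers advocated by \citet{ZF22}.

\subsection{Approximate linear programming}
\paragraph{Definition} Let $F$ be a linear space of functions of the joint state $\mathbf s$. Let $V_F(r)$ be the infimum of $v_1(\mathbf s_1)$ over all sequences $v_t\in F$ that tend to zero and satisfy
\[
v_t(\mathbf s)\ge\gamma^t\sum_ir(s_i,a_i)+\E[v_{t+1}(\mathbf s')\mid\mathbf s,\mathbf a]
\]
for all $t$, all $\mathbf s$ and all feasible $\mathbf a$. Then $V_F(r)\ge V_N^*(r)$. The usual stationary version is the special case $v_t=\gamma^tv$, so a lower bound on $V_F$ applies to it too.

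\paragraph{Analysis} The simplest basis already attains the best possible order.

\begin{theorem}\label{thm:alp}
If $F$ is spanned by the $|S|$ state counts, then $V_F(r)-V_N^*(r)\le3\gamma\sqrt N/(1-\gamma)^2$ for every bandit and all $\|r\|_\infty\le1$.

Conversely, for every integer $p\ge1$ there is $c_p>0$ such that the following holds for all large even $N$. There is a bandit with $2N$ states on which every space $F$ of dimension at most $N^p$ has $V_F(r)-V_N^*(r)\ge c_p\gamma^2\sqrt N$ for some $\|r\|_\infty\le1$.
\end{theorem}

The proof uses a dimension argument of the kind that \citet{B93} used for approximation by fixed bases.

\section{Conclusion and Future Work}\label{sec:conc}
We have shown that the fluid LP is optimal, up to logarithmic factors, among all linear and semidefinite formulations of polynomial size for discounted restless bandits. A universal certificate with a smaller exponent must use a much larger program, build the rewards into its constraints, or leave this framework.

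Several questions remain open. We do not know how much of the logarithmic factor in Corollary~\ref{cor:main} is necessary. For a fixed arm, we do not know whether a formulation of size $\operatorname{polylog}N$ can always achieve error $O(1)$. Finally, our construction relies on decisions that move variance between periods without changing fluid value. It would be useful to know whether excluding such decisions is enough to permit small and accurate formulations.

\begin{thebibliography}{99}\small
\bibitem[Adelman and Mersereau(2008)]{AM08} Adelman D, Mersereau AJ (2008) Relaxations of weakly coupled stochastic dynamic programs. \emph{Oper. Res.} 56(3).
\bibitem[Barron(1993)]{B93} Barron AR (1993) Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39(3).
\bibitem[Bertsimas and Ni\~no-Mora(1996)]{BN96} Bertsimas D, Ni\~no-Mora J (1996) Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. \emph{Math. Oper. Res.} 21(2).
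\bibitem[Bertsimas and Ni\~no-Mora(2000)]{BN00} Bertsimas D, Ni\~no-Mora J (2000) Restless bandits, linear programming relaxations, and a primal-dual index heuristic. \emph{Oper. Res.} 48(1).
\bibitem[Braun et~al.(2015)]{BFPS} Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.} 40(3).
\bibitem[Brown and Smith(2020)]{BS20} Brown DB, Smith JE (2020) Index policies and performance bounds for dynamic selection problems. \emph{Management Sci.} 66(7).
\bibitem[Brown and Zhang(2023)]{BZ23} Brown DB, Zhang J (2023) On the strength of relaxations of weakly coupled stochastic dynamic programs. \emph{Oper. Res.} 71(6).
\bibitem[de Farias and Van Roy(2003)]{dFVR} de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. \emph{Oper. Res.} 51(6).
\bibitem[Fiorini et~al.(2015)]{FMPTW} Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62(2).
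\bibitem[Gast et~al.(2021)]{GGY} Gast N, Gaujal B, Yan C (2021) LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.
\bibitem[Ghosh et~al.(2022)]{GNJT} Ghosh A, Nagaraj D, Jain M, Tambe M (2022) Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.
\bibitem[Gouveia et~al.(2013)]{GPT} Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38(2).
\bibitem[Grigoriev(2001)]{G01} Grigoriev D (2001) Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10(2).
\bibitem[Hong et~al.(2023)]{HXCW23} Hong Y, Xie Q, Chen Y, Wang W (2023) Restless bandits with average reward: breaking the uniform global attractor assumption. \emph{NeurIPS}.
\bibitem[Hong et~al.(2024)]{HXCW24} Hong Y, Xie Q, Chen Y, Wang W (2024) Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689.
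\bibitem[Hong et~al.(2026)]{H26} Hong Y, Zhang X, Xie Q, Chen Y, Wang W (2026) Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.
\bibitem[Lee et~al.(2015)]{LRS} Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}. Full version: arXiv:1411.6317.
\bibitem[Papadimitriou and Tsitsiklis(1999)]{PT99} Papadimitriou CH, Tsitsiklis JN (1999) The complexity of optimal queuing network control. \emph{Math. Oper. Res.} 24(2).
\bibitem[Vatutin and Mikhailov(1982)]{VM} Vatutin VA, Mikhailov VG (1982) Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory Probab. Appl.} 27(4).
\bibitem[Weber and Weiss(1990)]{WW90} Weber RR, Weiss G (1990) On an index policy for restless bandits. \emph{J. Appl. Probab.} 27(3).
\bibitem[Whittle(1988)]{W88} Whittle P (1988) Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.} 25A.
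\bibitem[Yan et~al.(2024)]{YWY} Yan C, Wang W, Ying L (2024) Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
\bibitem[Yannakakis(1991)]{Y91} Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43(3).
\bibitem[Zhang and Frazier(2021)]{ZF21} Zhang X, Frazier PI (2021) Restless bandits with many arms: beating the central limit theorem. arXiv:2107.11911.
\bibitem[Zhang and Frazier(2022)]{ZF22} Zhang X, Frazier PI (2022) Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:round}}
Run $\tilde\pi$ on a virtual system with the same initial states. In period $t$, take its action vector $\mathbf a_t$, change $D_t=\big||\mathbf a_t|-\alpha N\big|$ coordinates to meet the budget, and apply the result to the real arms.

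Call an arm \emph{coupled} until the first time its action is changed. A coupled virtual arm copies the transition of its real arm, and all other virtual transitions are simulated independently. The virtual system then has the law of $\tilde\pi$.

In period $t$, at most $\sum_{\tau\le t}D_\tau$ arms differ from their virtual copies in state or action. Hence $\|y^\pi-y^{\tilde\pi}\|_1\le2\sum_t\gamma^t\sum_{\tau\le t}\E D_\tau$. Exchanging the sums gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:fluid}}
Let $\|r\|_\infty\le1$. The periods after $T_0$ contribute at most $N\gamma^{T_0+1}/(1-\gamma)\le\gamma\sqrt N/(1-\gamma)$ in absolute value. The expected counts of every feasible policy satisfy the LP, so $V_N^*(r)-V_{Q_{\rm fl}}(r)$ is at most this amount.

Conversely, take a solution of the LP. In period $t\le T_0$, let each arm in state $s$ independently choose action $a$ with probability proportional to $y_t(s,a)$. Afterwards use any feasible policy. By induction, the expected counts are $y_t$. The number of pulls in period $t\le T_0$ is a sum of independent indicators with mean $\alpha N$, so its mean absolute deviation is at most $\sqrt N/2$. By Lemma~\ref{lem:round}, making this policy feasible loses at most $\gamma\sqrt N/(1-\gamma)^2$. Adding the truncation error completes the proof. \qed

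\subsection{Proof of Lemma \ref{lem:factor}}
Restrict to the smallest face of the semidefinite cone that contains all feasible matrices. This face is a semidefinite cone of order at most $R$, and within it the program is strictly feasible. By strong duality, $g_i(\Phi(X))=\operatorname{tr}(A_iX)+b_i$ for all feasible $X$, with $A_i\succeq0$ and $b_i\ge0$. Choose feasible $X_j$ with $\Phi(X_j)=y_j$. The block matrices $A_i\oplus b_i$ and $X_j\oplus1$ give the factorization. \qed

\subsection{Proof of Lemma \ref{lem:lrs}}
Expectations here are uniform on $\{0,1\}^d$. A degree-$m$ pseudo-density is a real function $D$ with $\E D=1$ and $\E Dg^2\ge0$ for every polynomial $g$ of degree at most $m/2$. We use two results from the full version of \citet{LRS}.

The first is their Theorem 3.8. Let $f:\{0,1\}^d\to[0,1]$ and $\epsilon\in(0,1]$, and let $D$ be a degree-$m$ pseudo-density with $\E Df<-\epsilon$. For $n\ge2d$, the matrix $(f(z_I))$, indexed by $d$-subsets $I$ and $z\in\{0,1\}^n$, has psd rank at least
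\[
\left(\frac{c_0\,\epsilon n}{md^2\|D\|_\infty\log n}\right)^{m/4}\left(\frac{\epsilon}{\|D\|_\infty}\right)^{3/2}\sqrt{\E f},
\]
where $c_0>0$ is an absolute constant.

The second is their Theorem 5.3, which builds on \citet{G01}. For odd $d\ge3$, there is a degree-$d$ pseudo-density with $\|D\|_\infty\le d^{3/2}$ and $\E[D(z)(\sum_iz_i-d/2)^2]=0$.

Apply these results to $f(z)=((\sum_iz_i-d/2)^2-1/8)/d^2$, which takes values in $[1/(8d^2),1]$. We have $\E Df=-1/(8d^2)$, so we may take $m=d$ and $\epsilon=1/(9d^2)$. For $n\ge d^7$, the base of the first factor is at least $c_0\sqrt d/(63\log d)$, which tends to infinity. The other factors are at least inverse polynomial in $d$. The rank is thus at least $2^d$ for large $d$. Finally, $M(I,x)=4d^2f(z_I)$ when $x_i=2z_i-1$. \qed

\subsection{Proof of Lemma \ref{lem:walk}}
(a) Couple the two sums so that they differ by $|u-u'|$ coins, and use $\E|Z_j|\le\sqrt j$.

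(b) Assume $q\ge1$. Since $\E Z_q^2=q$ and $\E Z_q^4\le3q^2$, H\"older's inequality gives $\varphi(0,q)\ge\sqrt{q/3}$. Next,
\[
\varphi(0,j+1)-\varphi(0,j)=\Prob(Z_j=0).
\]
This probability is zero for odd $j$, and at most $\sqrt{2/(\pi j)}$ for even $j\ge2$. As $u$ is even, the range $u-q\le j\le u-1$ contains $\lfloor q/2\rfloor$ even integers, all at least $q$. Therefore $\varphi(0,u)-\varphi(0,u-q)\le\sqrt{q/(2\pi)}$. The claim follows from $1/\sqrt3-1/\sqrt{2\pi}>1/6$.

(c) By symmetry, $e(g)=2\E(Z_W-|g|)^+$. Let $\bar F(v)=\Prob(|Z_W|\ge v)$. For $|g|>|g'|$,
\[
e(g')-e(g)=2\int_{|g'|}^{|g|}\Prob(Z_W>v)\,dv\ge(|g|-|g'|)\,\bar F(|g|).
\]
Hence the event in (c) implies one of the events
\[
\bar F(|G|)<\beta,\qquad\bar F(|G'|)<\beta,\qquad\big||G|-|G'|\big|<\beta\sqrt W.
\]
The first two have probability at most $\beta$ each. Given $G'$, the third confines $G$ to two intervals of length $2\beta\sqrt W$. Each contains at most $\beta\sqrt W+1\le2\beta\sqrt W$ even integers, and each value has probability at most $1/\sqrt W$. So the third event has probability at most $4\beta$. \qed

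\subsection{Proof of Proposition \ref{prop:embed}}
For $\ell\le\nu$, let $b_\ell^*$ be the sign $b$ that minimizes $e(G_\ell^b)$, with ties broken by an independent coin. Put $\Delta_\ell=|e(G_\ell^+)-e(G_\ell^-)|$. By symmetry, the signs $b_\ell^*$ are independent and uniform. They encode a uniform pair $(i^*,j^*)$, which is independent of the actions in period 1. Define
\[
C_0=(\nu+1)\varphi(0,W)+\theta\sum_{\ell\le\nu}\E\Big[|G_\ell^+|+|G_\ell^-|+e(G_\ell^{b_\ell^*})\Big]+\theta\varphi(0,2L),
\]
and let $V_0=-\gamma^TC_0/2$.

\paragraph{Proof of \eqref{eq:complete}} The policy $\pi_{x,x'}$ commits left group $i$ to $x_i$ and right group $j$ to $x'_j$. In round $\ell\le\nu$, all workers store $b_\ell^*$. In the last round, all answer $x_{i^*}x'_{j^*}$. In each test, as few arms as possible disobey.

In every round, one of $U_\ell^\pm$ contains all workers and the other is empty. One of $Y^\pm$ is the union of left group $i^*$ and right group $j^*$, and the other is empty. All these sets have $B=0$, so \eqref{eq:audit} holds with equality, and the expected cost of all audits is $C_0$. The expected bonus is $\eta\sqrt W\,c(x,x')$. Multiplying by $\gamma^T/2$ gives \eqref{eq:complete}.

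\paragraph{Proof of \eqref{eq:sound}} Fix any feasible policy. Let $x_i$ and $x'_j$ be the majority commitments of left group $i$ and right group $j$. For $\ell\le\nu+1$, let $b_\ell$ be the majority action of the workers in round $\ell$, and let $q_\ell\le W/2$ be the size of the minority. Ties are broken in favor of $+1$. Let $(i,j)$ be the pair encoded by $b_1,\dots,b_\nu$, and put $b=b_{\nu+1}$.

Let $q\le W$ be the number of workers that are in the minority in at least one round. Then $\sqrt q\le\Sigma$, where $\Sigma=\sum_{\ell\le\nu+1}\sqrt{q_\ell}$. The sets and offsets of a round are determined once its choice has been made, so we can bound each conditional expected cost by \eqref{eq:audit}.

\emph{Splitting the workers.} By Lemma~\ref{lem:walk}(b), the first two audits of round $\ell$ cost at least
\[
\varphi(0,W)+\sqrt{q_\ell}/6.
\]

\emph{Steering the question.} By Lemma~\ref{lem:walk}(a), the other two audits of round $\ell\le\nu$ cost at least $\theta$ times
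\begin{align*}
\varphi(G_\ell^{b_\ell},W-q_\ell)+\varphi(G_\ell^{-b_\ell},q_\ell)
&\ge\varphi(G_\ell^{b_\ell},W)+|G_\ell^{-b_\ell}|-2\sqrt{q_\ell}\\
&=|G_\ell^+|+|G_\ell^-|+e(G_\ell^{b_\ell^*})+\Delta_\ell\ind\{b_\ell\ne b_\ell^*\}-2\sqrt{q_\ell}.
\end{align*}

\emph{Answering falsely.} Let $\hat Y^\pm$ be the sets that would replace $Y^\pm$ if every worker had question $(i,j)$ and answer $b$, with commitments unchanged. They partition the $2L$ workers of left group $i$ and right group $j$. Each differs from the corresponding set $Y^\pm$ in at most $q$ workers.

At least $L/2$ left workers lie in $\hat Y^{x_i}$, and at least $L/2$ right workers lie in $\hat Y^{bx'_j}$. If $b\ne x_ix'_j$, these are different sets, so both have size at least $L/2=W/(4n)$. By Lemma~\ref{lem:walk}(a) and (b), the last two audits cost at least $\theta$ times
\[
\varphi(0,2L)+\frac{\sqrt W}{12\sqrt n}\ind\{b\ne x_ix'_j\}-2\sqrt q.
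\]

\emph{The bonus.} The total bonus is at most
\[
\eta\sqrt Wc_{ij}b+2\eta q/\sqrt W\le\eta\sqrt Wc_{ij}b+2\eta\sqrt q.
\]

We now add these bounds. The terms involving minorities contribute at most $(-1/6+4\theta+2\eta)\Sigma$ to the payoff. This is nonpositive, because $\theta=1/30$ and $\eta\le1/60$. The expected payoff is therefore at most $-C_0+\E\,\Xi$, where
\[
\Xi=\eta\sqrt Wc_{ij}b-\frac1{30}\sum_{\ell\le\nu}\Delta_\ell\ind\{b_\ell\ne b_\ell^*\}-\frac{\sqrt W}{360\sqrt n}\ind\{b\ne x_ix'_j\}.
\]

Compare $\Xi$ with $\Xi^*=\eta\sqrt Wc_{i^*j^*}x_{i^*}x'_{j^*}$. Let $\mathcal E$ be the event that $\Delta_\ell\ge\beta^2\sqrt W$ for all $\ell\le\nu$. Since $W\ge N/4\ge\beta^{-2}$, Lemma~\ref{lem:walk}(c) gives $\Prob(\mathcal E^c)\le6\nu\beta=\delta/2$.

If all indicators in $\Xi$ vanish, then $\Xi=\Xi^*$. If one does not vanish and $\mathcal E$ holds, its penalty is at least $2\eta\sqrt W$ by the choice of $\eta$, so $\Xi\le-\eta\sqrt W\le\Xi^*$. In all cases $\Xi\le\Xi^*+2\eta\sqrt W$. Since $(i^*,j^*)$ is uniform and independent of $(x,x')$,
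\[
\E\,\Xi\le\E\,\Xi^*+2\eta\sqrt W\,\Prob(\mathcal E^c)\le\eta\sqrt W\big(\E\,c(x,x')+\delta\big).
\]
Multiplying by $\gamma^T/2$ gives \eqref{eq:sound}. \qed

\subsection{Proof of Theorem \ref{thm:bn}}
Both claims are immediate for $k=N$, so let $k<N$.

\paragraph{Upper bound} Take a point of $Q_k$, and let $\pi^J$ be a policy for the arms in $J$ with occupation measure $y^J$. Order the arms uniformly at random. Divide them into consecutive blocks of size $k$ and a remainder of size $\rho\le\min\{k,N-k\}$. Each full block $J$ follows $\pi^J$. The remainder follows $\pi^{J_0}$, where $J_0$ consists of the last $k$ arms and its members outside the remainder are replaced by simulated copies. By the first coupling constraint, this policy has performance vector $\sum_iy^i$.

Sample a period $t$ with probability proportional to $\gamma^t$. By the second coupling constraint, the number of pulls in a full block is then distributed as $H_k$. The remainder is a uniform $\rho$-subset of $J_0$, and the law of the simulation does not depend on this subset. Its number of pulls is therefore distributed as $H_\rho$.

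Both variances are at most $k(N-k)/(2N)$, and there are at most $2N/k$ blocks, counting the remainder. Hence
\[
\sum_t\gamma^t\,\E\big||\mathbf a_t|-\alpha N\big|\le\frac\gamma{1-\gamma}\sqrt{\frac{2N(N-k)}k}.
\]
Lemma~\ref{lem:round} gives the bound, since $2\sqrt2<3$.

\paragraph{Lower bound} Every arm starts in state 1 and then moves permanently to state 0. Pulling in state 1 earns 1, and all other rewards are zero. Thus $V_N^*=\gamma N/2$.

Let $h$ be the law of $H_k$, which is symmetric about $k/2$. Define the probability distributions
\[
h_1(j)=h(j)\big[1+\gamma\operatorname{sgn}(j-k/2)\big],\qquad h_2(j)=h(j)\big[1-(1-\gamma)\operatorname{sgn}(j-k/2)\big].
\]
Each set $J$ pulls a uniformly random subset of its arms, with size drawn from $h_1$ in period 1 and from $h_2$ afterwards. The marginals agree by symmetry. The second constraint holds because $(1-\gamma)h_1+\gamma h_2=h$. The objective exceeds $V_N^*$ by $\gamma^2(N/k)\,\E|H_k-k/2|$.

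Let $v=\operatorname{Var}H_k=k(N-k)/(4(N-1))\ge1/4$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables \citep{VM}. Its fourth central moment is therefore at most $3v^2+v\le7v^2$. H\"older's inequality gives $\E|H_k-k/2|\ge\sqrt{v/7}$, and $2\sqrt7<6$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:alp}}
\paragraph{Upper bound} An optimal dual solution of the fluid LP consists of multipliers $\lambda_t$ and functions $u_t$ with
\[
u_t(s)\ge\gamma^tr(s,a)-\lambda_ta+\sum_{s'}p(s,a,s')u_{t+1}(s')\qquad(t\le T_0).
\]
Here $u_t=0$ and $\lambda_t=0$ for $t>T_0$. The functions
\[
v_t(\mathbf s)=\sum_iu_t(s_i)+\alpha N\sum_{\tau\ge t}\lambda_\tau+\frac{N\gamma^{\max\{t,T_0+1\}}}{1-\gamma}
\]
lie in $F$ and are feasible. So $V_F(r)\le V_{Q_{\rm fl}}(r)+\gamma\sqrt N/(1-\gamma)$, and Proposition~\ref{prop:fluid} gives the claim.

\paragraph{Lower bound} Arm $i$ has a permanent label $i$ and a sign $s_i$, which is redrawn uniformly after every period. We identify joint states with $\{\pm1\}^N$, and take expectations and norms under the uniform measure. Adding the constants to $F$ only lowers $V_F$, so assume that $F$ contains them and has dimension $K\le N^p+1$.

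Write actions as signs. For $z\in\{\pm1\}^N$, let $r_z$ charge 1 whenever the action of arm $i$ differs from $z_is_i$. The least cost in a period is $\sqrt Nf_z(\mathbf s)/2$, where $f_z(\mathbf s)=|\sum_iz_is_i|/\sqrt N$. For a feasible sequence $(v_t)$, the functions
\[
v_t-\E v_{t+1}+\gamma^t\sqrt Nf_z/2
\]
are nonnegative. Their expected values at $\mathbf s_t$ sum to $v_1(\mathbf s_1)-V_N^*(r_z)$. Keeping only the term $t=2$ gives
\[
V_F(r_z)-V_N^*(r_z)\ge\frac{\gamma^2\sqrt N}2\min_{g\in F}\|f_z-g\|_1.
\]
It remains to find $z$ for which this distance is bounded away from zero.

Let $f$ be $f_z$ for $z=(1,\dots,1)$. Let $\mathcal H$ be the span of the multilinear monomials of degree at most $3p$ or at least $N-3p$. We claim that the $L^1$ distance from $f$ to $\mathcal H$ is at least some $\epsilon=\epsilon(p)>0$ for all large $N$.

By averaging over permutations, a best approximation can be taken symmetric. On the event $\prod_is_i=1$, it equals a polynomial $P_N(\xi)$ of degree at most $3p$ in $\xi=\sum_is_i/\sqrt N$. Conditionally on this event, $\xi$ is asymptotically standard normal. If the distance tended to zero along a subsequence, every fixed open interval would contain points at which $P_N(\xi)-|\xi|\to0$. Interpolation in $3p+1$ separated positive intervals would force $P_N(\xi)\to\xi$ coefficientwise. This is incompatible with the interval $(-2,-1)$, which proves the claim.

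By duality there is a function $\psi$, orthogonal to $\mathcal H$, with $|\psi|\le1$ and $\E\psi f\ge\epsilon$. We may take $\psi$ symmetric. By Parseval's identity, each of its Fourier coefficients then has absolute value at most $\omega=\binom N{3p+1}^{-1/2}$. Put $\psi_z(\mathbf s)=\psi(z_1s_1,\dots,z_Ns_N)$. For any function $h$ and uniform $z$, Parseval's identity also gives
\begin{equation}\label{eq:conv}
\E_z\big|\E_{\mathbf s}[\psi_zh]\big|\le\omega\|h\|_2.
\end{equation}

By Auerbach's lemma, $F$ has a basis $g_1,\dots,g_K$ with $\|g_j\|_1=1$, in which the coefficients of every $g\in F$ are at most $\|g\|_1$ in absolute value. Let $\mathcal B$ be the event $\sum_j|g_j|>16K/\epsilon^2$. Then $\Prob(\mathcal B)\le\epsilon^2/16$ and $\|g_j\ind_{\mathcal B^c}\|_2\le4\sqrt K/\epsilon$. By \eqref{eq:conv}, some $z$ satisfies
\[
\sum_j\big|\E[\psi_zg_j\ind_{\mathcal B^c}]\big|\le4\omega K^{3/2}/\epsilon=O(N^{-1/2}).
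\]
Let $g\in F$ be closest to $f_z$. Since $\|f_z\|_1\le\|f_z\|_2=1$, we have $\|g\|_1\le2$. Therefore
\[
\|f_z-g\|_1\ge\E\big[\psi_z\ind_{\mathcal B^c}(f_z-g)\big]\ge\epsilon-\sqrt{\Prob(\mathcal B)}-O(N^{-1/2})\ge\epsilon/2
\]
for large $N$. This proves the theorem with $c_p=\epsilon/4$. \qed

\end{document}
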